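\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\St}{\widetilde{\Sigma}}

\title{Sharp Limits of Vecchia-Inducing-Points Full-Scale Approximations for Gaussian Processes in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large Gaussian process models are commonly fitted with inducing points or with Vecchia approximations. Vecchia-inducing-points full-scale (VIF) approximations use both, with $m$ inducing variables and $m_v$ neighbors per observation. We determine how large $m$ and $m_v$ have to be, up to factors $n^{o(1)}$, for $n$ noisy observations at arbitrary inputs in any dimension $d$ and for every Mat\'ern kernel, including the Gaussian kernel. Let $m_*=n\min\{1,(\log n)^d/m_v\}$, and measure the error by the Kullback--Leibler divergence for the joint law of the data and the inducing variables. With polynomially more than $m_*$ inducing variables, the error can be made smaller than every power of $1/n$, for all inputs and all orderings. With polynomially fewer, the worst-case error is $m_*n^{o(1)}$ under the best choice of inducing variables, ordering, and neighbors, and a Vecchia approximation alone attains this. In low dimensions, about $\sqrt n$ inducing variables and $\sqrt n$ neighbors therefore suffice, whereas either method alone needs almost $n$. The advantage shrinks with the dimension and disappears at $d=\log n/\log\log n$. None of these thresholds depends on the smoothness of the kernel.
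\end{abstract}

\section{Introduction}

Exact inference in a Gaussian process (GP) model with $n$ observations requires the factorization of a dense $n\times n$ matrix. Two families of approximations dominate in practice. Inducing point methods such as FITC summarize the process by $m$ global variables \citep{qr}. Vecchia approximations let each observation depend on $m_v$ earlier ones \citep{vecchia,kg}. \citet{gfs} combine the two: their Vecchia-inducing-points full-scale (VIF) approximation conditions on inducing points and applies a Vecchia approximation to the residual. In their simulations, VIF improves on both of its components, but all three methods fall behind the exact GP when the input dimension is large. Their theory concerns iterative solvers and leaves the approximation error open. Is the combination more powerful than its parts by more than a constant factor? At what rate can inducing points be traded for neighbors? Is the loss in high dimensions a matter of choosing them better, or is it unavoidable?

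In this work, we answer these questions in the worst case over the inputs. Up to factors $n^{o(1)}$, and unless $m$ or $m_v$ is as large as $n$, a VIF approximation can be made accurate for all inputs in $\R^d$ if and only if
\begin{equation}\label{law}
m\cdot m_v\ \ge\ n\,(\log n)^d .
\end{equation}
The dimension may grow with $n$ at any rate. The transition is abrupt. Above the threshold, the error is smaller than every power of $1/n$. Below it, we find the exact exponent of the error, and this exponent does not depend on $m$.

Sufficiency rests on a screening bound that holds for arbitrary inputs and does not depend on the dimension. The harder half is necessity, which has to cover every low-rank term, every ordering, and every choice of neighbors. We construct inputs whose precision matrix correlates with a test matrix that is almost invisible to all sparse vectors.

Full-scale approximations go back to \citet{sang}. Low-rank terms have also been combined with sparse inverse Cholesky factors for preconditioning \citep{zhao}, and \citet{kw} identify such combinations as Vecchia approximations that are optimal for a given sparsity pattern. The closest accuracy results concern one component at a time, in fixed dimension. \citet{burt} show that $\mathcal O((\log n)^d)$ inducing points suffice for a fixed Gaussian kernel and suitably concentrated inputs, while \citet{stein14} shows how poorly low-rank methods can do otherwise. \citet{sko} prove that $\mathcal O(\log^d(n/\varepsilon))$ neighbors give error $\varepsilon$ for Green's functions of elliptic operators, observed without noise at homogeneously spread inputs in maximin order. Their argument is based on the screening effect, which is weakened by noise \citep{kg} and fails for the Gaussian kernel in the sense of \citet{stein11}. We are not aware of earlier work that determines the trade-off between $m$ and $m_v$, or that shows a factor $(\log n)^d$ to be necessary under all orderings and sparsity patterns.

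Section~\ref{sec:setting} defines the approximations and their error, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:upper} constructs accurate approximations, and Section~\ref{sec:lower} gives the matching lower bound. The longer proofs are in the appendix.

\section{VIF approximations and their error}\label{sec:setting}

We observe $y_i=b(s_i)+\epsilon_i$ at inputs $s_1,\dots,s_n\in\R^d$, where $b$ is a centered GP and the $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $b$. Let $\Sigma$ be the covariance matrix of $(b(s_i))_{i\le n}$, and let $\St=\Sigma+\sigma^2I$.

\begin{assumption}\label{a1}
The covariance function of $b$ is the Mat\'ern kernel with unit variance and smoothness $\nu\in(0,\infty]$:
\[
c(s-s')=\E\exp\big(-\|s-s'\|^2/(2\ell^2)\big),
\]
where $\ell^2/2\sim\mathrm{Gamma}(\nu,1)$ if $\nu<\infty$, and $\ell=1$ if $\nu=\infty$ (Gaussian kernel).
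\end{assumption}

\begin{assumption}\label{a2}
The parameters $\nu$ and $\sigma^2>0$ do not depend on $n$.
\end{assumption}

Since the inputs are arbitrary, this covers all length scales, including automatic relevance determination kernels. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semi-definite order. Constants $C$ may change from line to line and never depend on $n$, $d$, $m$, $m_v$, or the inputs.

\subsection{The class of approximations}

\emph{Inducing variables} are a centered vector $z$ of length at most $m$ that is jointly Gaussian with $b$ and independent of the noise. They split the covariance matrix as
\[
\St=Q+R,\qquad R=\Cov(y\mid z),\qquad 0\preceq Q\preceq\Sigma,\qquad\operatorname{rank}Q\le m .
\]
Ordinary inducing points are the case in which $z$ consists of values of $b$. We also allow other functionals, as in inter-domain approximations \citep{lf}.

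Given an ordering and neighbor sets $N(i)\subseteq\{1,\dots,i-1\}$ of size at most $m_v$, let $w_i\in\R^n$ equal $R_{N(i)N(i)}^{-1}R_{N(i)i}$ on $N(i)$ and zero elsewhere. Put
\[
D_i=(e_i-w_i)^\T R\,(e_i-w_i)=\Var(y_i\mid y_{N(i)},z),\qquad D_i^*=\Var(y_i\mid y_1,\dots,y_{i-1},z).
\]
The VIF approximation of $\St$ is
\[
\St_\dagger=Q+S,\qquad S^{-1}=\sum_{i=1}^nD_i^{-1}(e_i-w_i)(e_i-w_i)^\T .
\]
Empty neighbor sets give FITC, and $Q=0$ gives a Vecchia approximation. Since $R\succeq\sigma^2I$,
\begin{equation}\label{basic}
\sigma^2\le D_i^*\le D_i,\qquad\sigma^2(1+\|w_i\|^2)\le D_i\le1+\sigma^2 .
\end{equation}

\subsection{Measures of accuracy}

VIF replaces the joint density of $(z,y)$ by $p(z)\prod_ip(y_i\mid y_{N(i)},z)$. Let $\Delta$ be the Kullback--Leibler divergence between the true and the approximate joint law, with the expectation taken under the true law. We also consider the marginal divergence and the error of the log-determinant,
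\[
\Delta_y=\mathrm{KL}\big(\mathcal N(0,\St)\,\|\,\mathcal N(0,\St_\dagger)\big),\qquad g=\log\det\St_\dagger-\log\det\St .
\]

\begin{proposition}\label{prop:kl}
We have $\Delta=\frac12\sum_i\log(D_i/D_i^*)$ and
\[
g\ge2\Delta-m\log(1+n/\sigma^2),\qquad \frac n2\Big(e^{-g/n}-1+\frac gn\Big)\le\Delta_y\le\Delta .
\]
\end{proposition}

\begin{proof}
Both joint laws have the same law of $z$ and the same conditional mean of $y$, so $\Delta=\mathrm{KL}(\mathcal N(0,R)\,\|\,\mathcal N(0,S))$. The formula follows from $\Tr(S^{-1}R)=n$, $\det S=\prod_iD_i$, and $\det R=\prod_iD_i^*$. Next, $\log\det\St_\dagger\ge\log\det S=2\Delta+\log\det R$, and $\log\det\St-\log\det R\le m\log(1+n/\sigma^2)$ because $Q$ has rank at most $m$ and norm at most $n$. If $e^{-x_j}$ are the eigenvalues of $\St_\dagger^{-1}\St$, then $\sum_jx_j=g$ and $2\Delta_y=\sum_j(e^{-x_j}-1+x_j)$, so Jensen's inequality gives the lower bound on $\Delta_y$. Marginalization gives the upper bound.
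\end{proof}

\section{Accuracy analysis}\label{sec:main}

Define the worst-case error of the best VIF approximation as
\[
\Delta_*=\sup_{s_1,\dots,s_n\in\R^d}\ \inf\ \Delta ,
\]
where the infimum is over all inducing variables, orderings, and neighbor sets within the budgets $m$ and $m_v$.

\begin{assumption}\label{a3}
The positive integers $m$, $m_v$, and $d$ depend on $n$ in such a way that
\[
m=n^{\alpha+o(1)},\qquad m_v=n^{\beta+o(1)},\qquad\frac{d\log\log n}{\log n}\to\gamma ,
\]
with $\alpha,\beta\in[0,1)$ and $\gamma\in[0,\infty]$.
\end{assumption}

For finite $\gamma$, the last condition says that $(\log n)^d=n^{\gamma+o(1)}$. A fixed dimension has $\gamma=0$.

\begin{theorem}\label{thm:main}
\textbf{Threshold and exact error exponent of VIF approximations}

Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\alpha_*=\min\{1,\,1+\gamma-\beta\}$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_*$, then for large $n$, all inputs, and all orderings, there is a VIF approximation with nearest neighbors such that
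\[
\Delta_y\le\Delta\le n^{-(\log\log n)/4}.
\]
For the Gaussian kernel, it uses ordinary inducing points chosen among the inputs.
\item[(ii)] If $\alpha<\alpha_*$, then
\[
\Delta_*=n^{\alpha_*+o(1)} .
\]
The upper bound is attained without inducing variables, in every ordering. Moreover, there are inputs for which every VIF approximation has $g\ge n^{\alpha_*-o(1)}$ and $\Delta_y\ge n^{2\alpha_*-1-o(1)}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Theorem~\ref{thm:main} makes \eqref{law} precise. In the usual situation $m_v\le m$, case (ii) implies $\alpha_*>\beta$ and $\alpha_*\ge1-\beta$, and hence $\alpha_*>1/2$. The same threshold then separates $\Delta_y\to0$ from $\Delta_y\to\infty$.

For $\gamma=0$, the two budgets multiply. The choice $m=m_v=n^{1/2+\delta}$ is nearly exact for every $\delta>0$. In contrast, FITC with $n^{1-\delta}$ inducing points and Vecchia with $n^{1-\delta}$ neighbors both have polynomially growing $\Delta_y$ in the worst case. The combination thus lowers the storage $n(m+m_v)$ needed for accuracy from about $n^2$ to about $n^{3/2}$.

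For $0<\gamma<1$, this storage is about $n^{(3+\gamma)/2}$. For $\gamma\ge1$, we have $\alpha_*=1$ for every $\beta<1$. Even with $n^{0.99}$ inducing variables and $n^{0.99}$ neighbors, both divergences are then $n^{1-o(1)}$ in the worst case. This is the exponent obtained by treating the observations as independent, and no selection rule can improve it.

The smoothness $\nu$ does not appear in $\alpha_*$. It can matter greatly for a given design and length scale, as the experiments of \citet{gfs} show, but it does not change the worst-case exponents.

\section{Constructing inducing variables and Vecchia neighbors}\label{sec:upper}

We split the process by length scale. At each scale, inducing variables are placed only where the inputs are so dense that $m_v$ neighbors do not reach far enough.

Fix an integer accuracy parameter $L$ and let $\eta=e^{-L/2}$. Under Assumption~\ref{a1}, there are integers $j_0<j_1$ with $j_1-j_0\le CL$ such that $\ell\notin[2^{j_0},2^{j_1})$ has probability at most $\eta$. Write
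\[
b=b_{\mathrm{rem}}+\sum_{j_0\le j<j_1}b_j
\]
with independent terms, where $b_j$ has covariance $\E[e^{-\|s-s'\|^2/(2\ell^2)}\,1\{2^j\le\ell<2^{j+1}\}]$ and $b_{\mathrm{rem}}$ has variance at most $\eta$. For the Gaussian kernel, we take $j_0=0$, $j_1=1$, and $b_0=b$.

Let $r_j=32L^{3/2}2^j$. Call an input \emph{$j$-dense} if more than $m_v$ inputs, counted with multiplicity, lie within distance $r_j$ of it. Let $\mathcal H_j$ be the set of inputs within distance $r_j$ of a $j$-dense input, and let $\mathcal Z_j\subseteq\mathcal H_j$ maximize
\begin{equation}\label{maxvol}
\eta^{-|\mathcal Z|}\det\Cov\big((b_j(s))_{s\in\mathcal Z}\big),
\end{equation}
where the empty set has value one. As in rank-revealing factorizations \citep{gu}, only local optimality is used. The inducing variables are the values $b_j(s)$ for $s\in\mathcal Z_j$ and $j_0\le j<j_1$. The set $N(i)$ consists of the $m_v$ nearest earlier inputs.

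\begin{theorem}\label{thm:upper}
\textbf{Error bounds for arbitrary inputs and orderings}

Under Assumptions~\ref{a1}--\ref{a2}, there are constants $C_0$ and $C$, depending only on $\nu$ and $\sigma^2$, such that the following holds. Let $n\ge2$, $1\le m_v\le n$, $L\ge C_0\log n$, and
\[
\Phi=(200L)^d\binom{d+7L}{d}.
\]
For all inputs in $\R^d$ and all orderings:
\begin{enumerate}
\item[(a)] the construction above has at most $CL\Phi\,n/m_v$ inducing variables and satisfies $\Delta\le e^{-L/4}$;
\item[(b)] there is a Vecchia approximation with at most $m_v$ neighbors and $\Delta\le C\,17^dL^2\Phi\,n/m_v$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. In fixed dimension, part (a) shows that error $\varepsilon$ is reached with $m\cdot m_v=\mathcal O(n\log^{2d+1}(n/\varepsilon))$.

\section{Inputs that no VIF approximation fits}\label{sec:lower}

\begin{theorem}\label{thm:lower}
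\textbf{Lower bound for all inducing variables, orderings, and neighbors}

Let Assumptions~\ref{a1}--\ref{a3} hold with $\alpha<\alpha_*$, and fix $\alpha'\in(\alpha,\alpha_*)$. There are inputs in $\R^d$ for which every VIF approximation has $\Delta\ge n^{\alpha'-o(1)}$.
\end{theorem}

The proof is given in Appendices~\ref{app:lower} and~\ref{app:test}. For $\gamma>0$, the inputs are replicates of about $n^{\alpha'}$ lattice points in a ball. The signal dominates the noise inside a sphere of frequencies, and the noise dominates outside it. For the Gaussian kernel, this sharp cutoff is familiar from the equivalent kernel \citep{sw}. In high dimensions it is sharp for every Mat\'ern kernel. It gives each row of the precision matrix an oscillating tail that is spread over about $(\log n)^d$ sites.

This tail alone does not prove the theorem, since a product of two sparse factors can be much denser than the factors. We therefore perturb the numbers of replicates by random signs. The response of the precision matrix to these signs cannot be reproduced by the sparse vectors $e_i-w_i$, in any ordering.

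Exact replicates are only a convenience. The admissible matrices $Q$ have the form $\Sigma^{1/2}\Pi\Sigma^{1/2}$, where $\Pi$ ranges over the compact set $\{0\preceq\Pi\preceq I,\ \operatorname{rank}\Pi\le m\}$. The smallest value of $\Delta$ is therefore continuous in the inputs, and the inputs can be made distinct.

\section{Conclusion}

We have determined the worst-case accuracy of VIF approximations, and with it that of FITC and Vecchia approximations, up to factors $n^{o(1)}$ in every dimension. Inducing variables and neighbors reinforce each other through the product $m\cdot m_v$, which must reach $n(\log n)^d$.

Several questions remain. The exponents do not resolve factors of the form $C^d$, which matter at practical sample sizes. For $\nu<\infty$, our construction uses values of the scale components $b_j$, and we do not know whether values of $b$ itself reach the same threshold. The lower bound covers both choices. When $\alpha_*<1$, we have only bracketed the exponent of $\Delta_y$ between $2\alpha_*-1$ and $\alpha_*$. Finally, our results concern Vecchia factorizations of the noisy residual. The latent version, which \citet{gfs} use for non-Gaussian likelihoods, may obey a different law.

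\appendix
\section*{Appendix}

\section{Proof of the upper bounds}\label{app:upper}

The first lemma uses the conjugation argument of \citet{ct}. The point is that the decay rate depends on the smallest eigenvalue only through its logarithm.

\begin{lemma}\label{lem:screen}
\textbf{Screening at arbitrary locations}

Let $x_1,\dots,x_k\in\R^d$ and $K_\ell=[e^{-\|x_i-x_l\|^2/(2\ell^2)}]_{i,l}$. Let
\[
A=A_0+\int P_\ell K_\ell P_\ell\,d\mu(\ell),
\]
where $A_0\succeq0$ is diagonal, the $P_\ell$ are diagonal with entries in $\{0,1\}$, and $\mu$ is a measure of mass at most one on $(0,\ell_0]$. If $A\succeq e^{-L}I$ and $16k\le e^L$, then
\[
|(A^{-1})_{il}|\le4e^L\exp\Big(-\frac{\|x_i-x_l\|}{2\ell_0\sqrt L}\Big).
\]
\end{lemma}

\begin{proof}
Let $a\in\R^d$ have norm $1/(2\ell_0\sqrt L)$, and let $A_a=[e^{a\cdot(x_i-x_l)}A_{il}]_{i,l}$. The symmetric part of $A_a$ arises from $A$ by multiplying each entry by $\cosh(a\cdot(x_i-x_l))$. For $\xi\sim\mathcal N(0,I_d)$,
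\[
e^{-\|x\|^2/(2\ell^2)}\cosh(a\cdot x)=\E\big[\omega(\xi)\cos(\xi\cdot x/\ell)\big],\qquad\omega(\xi)=e^{\ell^2\|a\|^2/2}\cos(\ell\,a\cdot\xi).
\]
The matrix $[\cos(\xi\cdot(x_i-x_l)/\ell)]_{i,l}$ is positive semi-definite, has norm at most $k$, and has mean $K_\ell$. We always have $\omega\ge-3/2$. We have $\omega\ge1/2$ unless $|\ell\,a\cdot\xi|>\pi/3$, which has probability at most $2e^{-2L}$. Hence
\[
\tfrac12(A_a+A_a^\T)\succeq\tfrac12A-4ke^{-2L}I\succeq\tfrac14e^{-L}I ,
\]
and so $\|A_a^{-1}\|\le4e^L$. Since $(A_a^{-1})_{il}=e^{a\cdot(x_i-x_l)}(A^{-1})_{il}$, it remains to take $a$ in the direction of $x_i-x_l$.
\end{proof}

The second lemma is a local Taylor expansion, as in the fast Gauss transform \citep{gs}.

\begin{lemma}\label{lem:rank}
\textbf{Local rank of the coarse scales}

Let $f$ be a centered GP with covariance $\int e^{-\|s-s'\|^2/(2\ell^2)}d\mu(\ell)$, where $\mu$ is a measure of mass at most one on $[\ell_0,\infty)$. For every ball of radius $96L^{3/2}\ell_0$, there is a linear space of random variables, of dimension at most $\Phi$, that approximates $f(s)$ with mean squared error at most $e^{-L}$ for every $s$ in the ball.
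\end{lemma}

\begin{proof}
Cover the ball by at most $(1+192L)^d$ balls of radius $\sqrt L\,\ell_0$. Take the span of all mean-square derivatives of order less than $q=7L$ at their centers. By the spectral representation, the Taylor polynomial at displacement $h$ has mean squared error at most $\int\E(\xi\cdot h/\ell)^{2q}\,d\mu(\ell)/q!^2$ with $\xi\sim\mathcal N(0,I_d)$. For $\|h\|\le\sqrt L\,\ell_0$, this is at most $L^q(2q-1)!!/q!^2\le(2eL/q)^q\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $C_0$ so large that the polynomial factors in $n$ and $L$ below are at most $e^{L/4}$.

\emph{Step 1: the inducing variables.} Adding a point to $\mathcal Z_j$ does not increase \eqref{maxvol}, so
\begin{equation}\label{pinned}
\Var\big(b_j(s)\mid b_j(\mathcal Z_j)\big)\le\eta\qquad(s\in\mathcal H_j).
\end{equation}
Deleting a point does not increase it either. The inverse of $\Cov(b_j(\mathcal Z_j))$ therefore has diagonal entries at most $1/\eta$, and
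\begin{equation}\label{stable}
\Cov(b_j(\mathcal Z_j))\succeq(\eta/n)I .
\end{equation}
Take a maximal set of $j$-dense inputs with mutual distances greater than $2r_j$. Their balls of radius $r_j$ are disjoint, so there are at most $n/m_v$ of them. The concentric balls of radius $2r_j$ cover the $j$-dense inputs, and those of radius $3r_j$ cover $\mathcal H_j$. By Lemma~\ref{lem:rank}, a space of dimension at most $\Phi n/m_v$ approximates $b_j$ on $\mathcal H_j$. If $|\mathcal Z_j|$ exceeded this dimension, some unit linear combination of $b_j(\mathcal Z_j)$ would have variance at most $ne^{-L}$, contrary to \eqref{stable}. This gives the count in (a).

\emph{Step 2: the fine scales.} The \emph{level} $j(i)$ is the smallest $j\in[j_0,j_1)$ for which $s_i$ is $j$-dense, or $j_1$ if there is none. Fix $i$. Let
\[
y_l^{\mathrm f}=\epsilon_l+\sum_{j_0\le j<j(i)}b_j(s_l),
\]
let $z^{\mathrm f}$ collect the inducing variables with $j<j(i)$, and let $F_i=\Var(y_i^{\mathrm f}\mid y_1^{\mathrm f},\dots,y_{i-1}^{\mathrm f},z^{\mathrm f})$. Conditioning additionally on all other components of $b$ shows that $F_i\le D_i^*$.

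Let $N_0(i)=\{l<i:\|s_l-s_i\|\le r_{j(i)}/4\}$ if $j(i)>j_0$, and $N_0(i)=\emptyset$ otherwise. In the first case, $s_i$ is not $(j(i)-1)$-dense, so $N_0(i)$ is contained in the $m_v$ nearest earlier inputs. We claim that there are coefficients $u_l$ with $\sum_lu_l^2\le\sigma^{-2}$ such that
\begin{equation}\label{fine}
\Var\Big(y_i^{\mathrm f}-\sum_{l\in N_0(i)}u_ly_l^{\mathrm f}\ \Big|\ z^{\mathrm f}\Big)\le F_i+Ce^{-2L}.
\end{equation}
If $j(i)=j_0$, the left-hand side and $F_i$ both equal $\sigma^2$. Otherwise, the covariance matrix $A$ of $(y_1^{\mathrm f},\dots,y_i^{\mathrm f},z^{\mathrm f})$ has the form in Lemma~\ref{lem:screen}, with $\ell_0=2^{j(i)}$ and $k\le CLn$. Suppose that $v^\T y^{\mathrm f}+\tilde v^\T z^{\mathrm f}$ has variance one. The noise forces $\|v\|\le1/\sigma$, and then \eqref{stable} forces $\sqrt{\eta/n}\,\|\tilde v\|\le1+\sqrt n/\sigma$. Thus $A\succeq\eta/(Cn^2)\,I\succeq e^{-L}I$.

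The best predictor of $y_i^{\mathrm f}$ gives $y_l^{\mathrm f}$ the coefficient $u_l=-F_i(A^{-1})_{il}$. As in \eqref{basic}, $\sum_lu_l^2\le\sigma^{-2}$. For $l\notin N_0(i)$, Lemma~\ref{lem:screen} gives $|u_l|\le Ce^{-3L}$. Dropping these coefficients proves \eqref{fine}.

\emph{Step 3: part (a).} For $j\ge j(i)$, all inputs indexed by $N_0(i)\cup\{i\}$ belong to $\mathcal H_j$. Apply the coefficients $u_l$ to $y$ instead of $y^{\mathrm f}$. By \eqref{pinned} and independence, each of the at most $CL$ remaining components, including $b_{\mathrm{rem}}$, adds at most $(1+\sqrt n/\sigma)^2\eta$ to the conditional variance given $z$. Hence $D_i\le D_i^*+CLn\eta$, and Proposition~\ref{prop:kl} gives $\Delta\le CLn^2\eta\le e^{-L/4}$.

\emph{Step 4: part (b).} Now take no inducing variables. Step 2 remains valid. For points of level $j_1$, take $N(i)=N_0(i)$. As in Step 3, they contribute at most one to $\Delta$ in total.

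We assign each point $i$ of level $j<j_1$ to an index set $E\supseteq N_0(i)\cup\{i\}$ of size at most $m_v$ whose inputs lie in a ball of radius $2r_j$. For $j=j_0$, distribute these points among the covering balls of Step 1 and split each class into groups of size at most $m_v$. This needs at most $2n/m_v$ groups. For $j>j_0$, choose a maximal $r_j/4$-separated subset of the points of level $j$. For each of its members, let $E$ index the inputs within distance $r_j/2$, and assign each point of level $j$ to a member within distance $r_j/4$. The members are not $(j-1)$-dense, so $|E|\le m_v$. A ball of radius $2r_j$ contains at most $17^d$ members, so there are at most $17^dn/m_v$ sets.

Set $N(i)=\{l\in E:l<i\}$. Fix a set $E$ of level $j$, and define $y^{\mathrm f}$ with the scales below $j$. For every $i\in E$, let
\[
\delta_i=\log\frac{\Var(y_i\mid y_l,\ l\in E,\ l<i)}{\Var(y_i^{\mathrm f}\mid y_l^{\mathrm f},\ l\in E,\ l<i)}\ge0 .
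\]
If $i$ is assigned to $E$, then \eqref{fine} gives $\log(D_i/D_i^*)\le\delta_i+Ce^{-2L}$. Moreover,
\[
\sum_{i\in E}\delta_i=\log\frac{\det\Cov(y_E)}{\det\Cov(y_E^{\mathrm f})}\le\log\det\big(I+\sigma^{-2}\Cov(y_E-y_E^{\mathrm f})\big).
\]
By Lemma~\ref{lem:rank}, the last covariance matrix is the sum of two positive semi-definite matrices. One has rank at most $\Phi$ and norm at most $n$, and the other has trace at most $2n\eta$. The right-hand side is therefore at most $CL\Phi$. Summing over all sets and levels proves (b).
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

The inputs in this section are replicates of $M$ distinct \emph{sites}, with site $x$ repeated $p_x$ times. Let $K$ be the $M\times M$ covariance matrix of $b$ at the sites. Since $R\preceq\St$ and $\Sigma$ has rank at most $M$,
\begin{equation}\label{budget}
\frac1{1+\sigma^2}\sum_i(D_i-\sigma^2)\le\sum_i\log\frac{D_i}{\sigma^2}=2\Delta+\log\det(R/\sigma^2)\le2\Delta+M\log(1+n/\sigma^2).
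\end{equation}
For a symmetric matrix $Y$, let $\|Y\|_{(k)}$ be the largest norm of a principal submatrix of order at most $k$. The next lemma is in the spirit of spectral bounds for matrix rigidity with bounded changes \citep{lokam}. Here, \eqref{budget} supplies the boundedness.

\begin{lemma}\label{lem:witness}
\textbf{Necessary condition for an accurate VIF approximation}

Suppose that $p_x\ge p_0:=n/(8M)$ for all $x$. Let $P=\operatorname{diag}(p_x)$, $r=\lceil m_v/p_0\rceil$, and
\[
H=(I+\sigma^{-2}P^{1/2}KP^{1/2})^{-1}.
\]
If a VIF approximation has $\Delta\le M$, then every symmetric $M\times M$ matrix $Y$ with $\|Y\|\le1$ satisfies
\[
\Tr(YH)\le m+6\sqrt{M\Delta}+CM(\log n)\,\|Y\|_{(2r)} .
\]
\end{lemma}

\begin{proof}
Define the $n\times M$ matrix $J$ by $J_{ix}=p_x^{-1/2}\,1\{s_i=x\}$. It has orthonormal columns, and $H=\sigma^2J^\T\St^{-1}J$. Thus $\Tr(YH)=\sigma^2\Tr(Y'\St^{-1})$, where $Y'=JYJ^\T$ has norm at most one and rank at most $M$. We pass from $\St^{-1}$ to $R^{-1}$ and then to $S^{-1}$.

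The matrix $\sigma^2(R^{-1}-\St^{-1})$ has rank at most $m$ and norm at most one, so the first replacement costs at most $m$.

Let $\lambda_j$ be the eigenvalues of $R^{1/2}S^{-1}R^{1/2}$, and let $f_j=\lambda_j-1-\log\lambda_j$. Then $\sum_jf_j=2\Delta$. From $f_j\ge(\lambda_j-1)^2/(2\max\{1,\lambda_j\})$, we get $|\lambda_j-1|\le\sqrt{2f_j}+2f_j$. The matrix $\sigma^2R^{-1/2}Y'R^{-1/2}$ has norm at most one and rank at most $M$. By von Neumann's trace inequality, $\sigma^2|\Tr(Y'(S^{-1}-R^{-1}))|$ is at most the sum of the $M$ largest values $|\lambda_j-1|$. This sum is at most $2\sqrt{M\Delta}+4\Delta\le6\sqrt{M\Delta}$.

Finally, $\sigma^2\Tr(Y'S^{-1})\le\sum_i|v_i^\T Yv_i|$ with $v_i=J^\T(e_i-w_i)$. For $\rho_i=p_0^{-1/2}+\|w_i\|$, we have
\[
\|v_i\|\le\rho_i,\qquad\|v_i\|_1\le p_0^{-1/2}(1+\sqrt{m_v}\,\|w_i\|)\le\sqrt r\,\rho_i .
\]
Sort the entries of $v_i$ by modulus and cut them into blocks of length $r$. The Euclidean norms of the blocks sum to at most $\|v_i\|+\|v_i\|_1/\sqrt r\le2\rho_i$. Therefore $|v_i^\T Yv_i|\le4\rho_i^2\|Y\|_{(2r)}$. By \eqref{basic} and \eqref{budget}, $\sum_i\rho_i^2\le16M+2\sum_i\|w_i\|^2\le CM\log n$.
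\end{proof}

The following lemma is proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
\textbf{A widely spread component of the precision matrix}

Fix $0<\gamma'<\alpha'<1$. For large $n$, there are $M=n^{\alpha'+o(1)}$ sites in dimension $\lfloor\gamma'\log n/\log\log n\rfloor$ and a real symmetric $M\times M$ matrix $T$ with the following property. For $p=\lfloor n/(2M)\rfloor$ and $H_0=(I+p\sigma^{-2}K)^{-1}$,
\[
\|T\|\le1,\qquad\max_{x,x'}|T_{xx'}|\le n^{-\gamma'/2+o(1)},\qquad\frac1M\sum_x(TH_0)_{xx}^2\ge n^{-o(1)} .
\]
\end{lemma}

We also use an inequality of \citet{rv}; see \citet[Lemma 12.36]{fr}. Let $t_1,\dots,t_M\in\R^M$, let $\zeta_x$ be independent uniform signs, and let $2\le k\le M$. Then
\begin{equation}\label{RV}
\E\Big\|\sum_x\zeta_xt_xt_x^\T\Big\|_{(k)}\le C\sqrt k\,(\log M)^2\,\max_x\|t_x\|_\infty\,\Big\|\sum_xt_xt_x^\T\Big\|^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
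\emph{Case $\gamma=0$.} Take $M=8m$ sites so far apart that $\|K\|\le2$, each with at most $2n/M$ replicates. Then $\|\Sigma\|\le n/(2m)$, so $\Tr Q\le n/2$. The matrix $R_0=\Sigma-Q\succeq0$ thus has trace at least $n/2$, and its diagonal entries are at most one. We have
\[
D_i-\sigma^2=\|R_0^{1/2}(e_i-w_i)\|^2+\sigma^2\|w_i\|^2,\qquad\|R_0^{1/2}w_i\|\le\|w_i\|_1\le\sqrt{m_v}\,\|w_i\| .
\]
The triangle and Cauchy--Schwarz inequalities give $(R_0)_{ii}\le(1+m_v/\sigma^2)(D_i-\sigma^2)$. With \eqref{budget}, we obtain
\[
\Delta\ge\frac n{Cm_v}-Cm\log n=n^{1-\beta-o(1)},
\]
because $\alpha<\alpha_*=1-\beta$.

\emph{Case $\gamma>0$.} Since $\alpha'<\alpha_*$ and $\beta<1$, we can choose $\gamma'$ with
\begin{equation}\label{choice}
\max\{0,\alpha'+\beta-1\}<\gamma'<\min\{\alpha',\gamma\}.
\end{equation}
For large $n$, the sites of Lemma~\ref{lem:test} can be embedded in $\R^d$. Let
\[
a_n=\frac1M\sum_x(TH_0)_{xx}^2\le1,\qquad\vartheta=\frac{\lfloor pa_n/\log n\rfloor}{p}.
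\]
As $p=n^{1-\alpha'+o(1)}$, we have $\vartheta=n^{-o(1)}$ and $\vartheta=o(a_n)$. Give site $x$ the integer multiplicity $p(1+\vartheta\zeta_x)$, with independent uniform signs $\zeta_x$. Put $Z=\operatorname{diag}(\zeta_x)$ and
\[
Y=TZT,\qquad\|Y\|\le1 .
\]
For $V=I+\vartheta Z$, the matrix of Lemma~\ref{lem:witness} is $H=V^{-1/2}(V^{-1}+p\sigma^{-2}K)^{-1}V^{-1/2}$. Since $\|H_0\|\le1$, a Neumann series gives
\[
H=H_0+\vartheta\big(H_0ZH_0-\tfrac12ZH_0-\tfrac12H_0Z\big)+\mathcal O(\vartheta^2)
\]
in spectral norm, with an absolute constant. For fixed matrices $A$ and $A'$, we have $\E\Tr(ZAZA')=\sum_xA_{xx}A'_{xx}$. Together with $\E Y=0$, this yields
\[
\E\Tr(YH)=\vartheta\sum_x\big[(TH_0)_{xx}^2-T_{xx}(TH_0)_{xx}\big]+\mathcal O(M\vartheta^2)\ge\tfrac12M\vartheta a_n=Mn^{-o(1)} .
\]
On the other hand, $r=n^{\max\{0,\alpha'+\beta-1\}+o(1)}$. Apply \eqref{RV} to the columns of $T$. By \eqref{choice}, $\E\|Y\|_{(2r)}\le n^{-\delta}$ for some fixed $\delta>0$ and all large $n$. We can therefore fix signs for which
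\begin{equation}\label{signs}
\Tr(YH)-M(\log n)^2\|Y\|_{(2r)}\ge Mn^{-o(1)} .
\end{equation}

The multiplicities are at least $n/(8M)$ and sum to at most $n$. Add the missing observations to one site. This changes $H$ by a matrix of rank at most two and norm at most one, so \eqref{signs} persists. The inputs are now fixed. For any VIF approximation, either $\Delta>M$, or Lemma~\ref{lem:witness} and \eqref{signs} give $m+6\sqrt{M\Delta}\ge Mn^{-o(1)}$. Since $\alpha<\alpha'$, both cases imply $\Delta\ge n^{\alpha'-o(1)}$.
\end{proof}

\section{Construction of the test matrix}\label{app:test}

We use two facts about a lattice $\mathcal X\subset\R^d$ and its dual $\mathcal X^*=\{\xi:\xi\cdot x\in2\pi\mathbb Z\text{ for all }x\in\mathcal X\}$. In every dimension, some lattice has sphere packing density at least $2^{-d}$ \citep{hlawka}. The covering radius of $\mathcal X$ times the length of a shortest nonzero vector of $\mathcal X^*$ is at most $\pi d$ \citep{bana}.

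\begin{proof}[Proof of Lemma~\ref{lem:test}]
Throughout, $d=\lfloor\gamma'\log n/\log\log n\rfloor$ and $n$ is large. Note that $(C\log d)^d=n^{o(1)}$ and $d^d=n^{\gamma'+o(1)}$. We write $B_u$ for the centered ball of radius $u$ and $|\cdot|$ for volume, so that $|B_{\sqrt d}|=e^{\mathcal O(d)}$.

\emph{Step 1: the lattice.} Choose $\mathcal X^*$ with packing radius $\sqrt d\log d$ and packing density at least $2^{-d}$. Let $\Omega$ be its Voronoi cell. Then
\[
\tau:=|B_{\sqrt d}|/|\Omega|\in\big[(2\log d)^{-d},(\log d)^{-d}\big].
\]
The covering radius of $\mathcal X$ is at most $\sqrt d$. For $u\ge2\sqrt d$, the number of points of $\mathcal X$ in $B_u$ is therefore within a factor $2^d$ of $|B_u||\Omega|/(2\pi)^d$. Let
\[
\rho=\sqrt d\,n^{\alpha'/d}=(\log n)^{1/2+\alpha'/\gamma'+o(1)},\qquad X=\mathcal X\cap B_\rho .
\]
The set $X$ has $M=n^{\alpha'+o(1)}$ points, and at least $8^{-d}M$ of them lie in $B_{\rho/2}$.

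\emph{Step 2: the signal-to-noise spectrum.} The sites are the points $x/\lambda$ with $x\in X$, for a scale $\lambda$ that we now choose. The spectral density of $c$ is
\[
f(\xi)=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\pi^{d/2}}(1+\|\xi\|^2)^{-\nu-d/2}\quad(\nu<\infty),\qquad f(\xi)=(2\pi)^{-d/2}e^{-\|\xi\|^2/2}\quad(\nu=\infty).
\]
Let $G(\xi)=p\sigma^{-2}|\Omega|\lambda^df(\lambda\xi)$. For $x\in\mathcal X$,
\begin{equation}\label{symbol}
k_0(x):=p\sigma^{-2}c(x/\lambda)=\frac1{|\Omega|}\int_\Omega\sum_{\omega\in\mathcal X^*}G(\xi+\omega)\,e^{i\xi\cdot x}\,d\xi .
\end{equation}
On the sphere $\|\xi\|=\sqrt d$, the value of $G$ is $n^{1-\alpha'+o(1)}$ for $\lambda=1$, and it tends to zero as $\lambda\to\infty$. Choose $\lambda\ge1$ so that this value is one. With $t(\xi)=(\|\xi\|^2-d)/2$, we then have $G(\xi)=e^{-\Lambda(t(\xi))}$, where
\[
\Lambda(t)=\Big(\nu+\frac d2\Big)\log\Big(1+\frac{2t}{d+\lambda^{-2}}\Big)\quad(\nu<\infty),\qquad\Lambda(t)=\lambda^2t\quad(\nu=\infty).
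\]
Put $\kappa=1$ in the first case and $\kappa=\lambda^2$ in the second. In the second case, $\frac d2(\kappa-1-\log\kappa)=(1-\alpha'+o(1))\log n$, so $\kappa$ is of order $\log\log n$.

Let $\delta=\min\{2\nu,1\}$. In both cases, $G(\xi)\le(2\sqrt d/\|\xi\|)^{d+\delta}$ for $\|\xi\|\ge2\sqrt d$. By the packing property, at most $(5\cdot2^j)^d$ points $\omega\in\mathcal X^*$ satisfy $2^{j+1}\le\|\omega\|/(\sqrt d\log d)<2^{j+2}$. For these points and $\|\xi\|\le2\sqrt d$, we have $\|\xi+\omega\|\ge2^j\sqrt d\log d$. Summing over $j\ge0$ bounds the aliasing in \eqref{symbol}:
\begin{equation}\label{alias}
\sum_{\omega\ne0}G(\xi+\omega)\le C(10/\log d)^d\qquad(\|\xi\|\le2\sqrt d).
\end{equation}

Let $W=d^{3/4}$ and $F=1/(1+e^{-\Lambda})$. On the complex rectangle $|\operatorname{Re}t|\le3W$, $|\operatorname{Im}t|\le2\pi/\kappa$, we have $\Lambda'=\kappa(1+o(1))$ uniformly. Thus $\Lambda$ is injective there, and $\operatorname{Im}\Lambda(t)=\kappa\operatorname{Im}t+o(1)$. This has three consequences in the rectangle. First, $|F|\le1$ for $|\operatorname{Im}t|\le1/\kappa$ and for $\operatorname{Im}t=2\pi/\kappa$, because $\operatorname{Re}e^{-\Lambda}\ge0$ there. Second, $|F|\le2$ for $\operatorname{Re}t=\pm W$. Third, the only pole of $F$ in the upper half is the solution $t_*=(i\pi+o(1))/\kappa$ of $\Lambda(t_*)=i\pi$, and its residue is $1/\Lambda'(t_*)$.

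\emph{Step 3: the matrix $T$.} Let $q=\lceil\log n\rceil$. Let $\chi$ be the indicator of $[-3W/2,3W/2]$, convolved $q+1$ times with the uniform density on $[-1/(2q),1/(2q)]$. Then $0\le\chi\le1$, $\chi=1$ on $[-W,W]$, $\chi=0$ outside $[-2W,2W]$, and $|\chi^{(j)}|\le(2q)^j$ for $j\le q$. For a phase $\theta$ to be fixed in Step 4, define
\[
\varphi(t)=\chi(t)\,e^{-t^2/2}\cos(td+\theta),\qquad\psi=\varphi F .
\]
For $\phi\in\{\varphi,\psi\}$, the function $\phi(t(\xi))$ is bounded by one and supported in $B_{2\sqrt d}\subset\Omega$. Its Fourier coefficients
\[
\phi^\sharp(x)=\frac1{|\Omega|}\int\phi(t(\xi))\,e^{i\xi\cdot x}\,d\xi
\]
are real and even in $x$. Set $T=[\varphi^\sharp(x-x')]_{x,x'\in X}$. By Parseval's identity, $\|T\|\le1$.

Let $\tilde\phi(v)=\int\phi(t)e^{(1-iv)t}\,dt$, so that $\phi(t)=(2\pi)^{-1}\int\tilde\phi(v)e^{-(1-iv)t}\,dv$. Insert this into the definition of $\phi^\sharp$ and evaluate the Gaussian integral over $\xi\in\R^d$. Since $|\Omega|\ge(2\pi e)^{d/2}$, we obtain
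\begin{equation}\label{disp}
|\phi^\sharp(x)|\le\int|\tilde\phi(v)|\,(1+v^2)^{-d/4}\exp\Big(-\frac{\|x\|^2}{2(1+v^2)}\Big)\,dv .
\end{equation}
Comparison with the integral without $\chi$ gives $|\tilde\varphi(v)|\le Ce^{-(|v|-d)^2/2}+e^{-W^2/3}$. This is at most $d^{-d}$ for $|v|\le d/2$, and at most $C$ elsewhere. Hence \eqref{disp} yields
\[
|\varphi^\sharp(x)|\le C(d/2)^{-d/2}=n^{-\gamma'/2+o(1)},
\]
which is the second assertion of the lemma.

\emph{Step 4: the contribution of the pole.} In polar coordinates, $\psi^\sharp(0)=\tau\operatorname{Re}(e^{i\theta}\mathcal I)$, where
\[
\mathcal I=\int\chi(t)\,e^{-t^2/2+itd}\,F(t)\,(1+2t/d)^{d/2-1}\,dt .
\]
The last factor has modulus at most $e^{|t|}$. Shift the segment $[-W,W]$ to height $2\pi/\kappa$. The real tails and the vertical sides contribute $\mathcal O(e^{-W^2/3})$, and the top side contributes $\mathcal O(e^{-2\pi d/\kappa})$. The residue at $t_*$ has modulus at least $(C\kappa)^{-1}e^{-(\pi+o(1))d/\kappa}$ and dominates both terms. Thus $|\mathcal I|\ge e^{-4d}$, and we can choose $\theta$ such that
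\begin{equation}\label{center}
\psi^\sharp(0)\ge\tau e^{-4d}.
\end{equation}

\emph{Step 5: the tail of $\psi^\sharp$.} Cauchy's estimate on discs of radius $1/\kappa$ bounds the $j$-th derivative of $e^{-t^2/2}\cos(td+\theta)F(t)$ by $Ce^d(\kappa q)^je^{-t^2/4}$, for $j\le q$ and real $|t|\le2W$. Integration by parts, Leibniz's rule, and $d\le q$ give
\[
(1+v^2)^{q/2}|\tilde\psi(v)|\le\int|\psi^{(q)}(t)|\,e^t\,dt\le C(9\kappa q)^q .
\]
Using $e^{-u^2/2}\le(\sqrt q/u)^q$ in \eqref{disp}, we get $|\psi^\sharp(x)|\le C(9\kappa q^{3/2}/\|x\|)^q$. The ball $B_{2^j\rho}$ contains at most $4^d2^{jd}M$ points of $\mathcal X$. Moreover, $q\ge d+1$, and $\kappa q^{3/2}/\rho\to0$ because $\alpha'>\gamma'$. Summing over dyadic shells gives
\begin{equation}\label{tail}
\sum_{x\in\mathcal X,\ \|x\|>\rho/2}|\psi^\sharp(x)|\le C\,4^dM\,(18\kappa q^{3/2}/\rho)^q\le n^{-3}.
\end{equation}

\emph{Step 6: the diagonal of $TH_0$.} Fix $x\in X\cap B_{\rho/2}$. Let $h=H_0e_x$, extended by zero to $\mathcal X$, so that $\|h\|\le1$. Write $*$ for convolution on $\mathcal X$. The sequence $h+k_0*h$ equals $e_x$ on $X$. Outside $X$, it is bounded by $p\sigma^{-2}\sqrt M\le n^2$. By \eqref{tail},
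\[
\big|\big((\psi^\sharp+\psi^\sharp*k_0)*h\big)(x)-\psi^\sharp(0)\big|\le1/n .
\]
All sequences here are summable. Since $\psi(t(\xi))(1+G(\xi))=\varphi(t(\xi))$, equations \eqref{symbol} and \eqref{alias} and Parseval's identity give
\[
\|\psi^\sharp+\psi^\sharp*k_0-\varphi^\sharp\|\le C(10/\log d)^d\,(2^d\tau)^{1/2}=o(\tau e^{-4d}).
\]
The last step uses $\tau^{-1/2}\le(2\log d)^{d/2}$. By the Cauchy--Schwarz inequality and \eqref{center},
\[
(TH_0)_{xx}=(\varphi^\sharp*h)(x)\ge\tfrac12\tau e^{-4d}=n^{-o(1)} .
\]
This holds for at least $8^{-d}M$ points $x$, which proves the third assertion.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\gamma<\beta$, so that $\alpha_*=1+\gamma-\beta$. Take $L=\lceil\log n\,\log\log n\rceil$. Then $(200L)^d=n^{\gamma+o(1)}$ and $17^d=n^{o(1)}$. Also,
\[
\log\binom{d+7L}{d}\le d\log\big(e(1+7L/d)\big)=o(\log n),
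\]
because the middle expression increases with $d$ and $d=\mathcal O(\log n/\log\log n)$. Thus $\Phi=n^{\gamma+o(1)}$. Theorem~\ref{thm:upper}(a) now gives (i), and Theorem~\ref{thm:upper}(b) gives the upper bound in (ii).

If $\gamma\ge\beta$, then $\alpha_*=1$ and case (i) does not occur. The upper bound in (ii) follows from $\Delta\le\frac n2\log(1+\sigma^{-2})$, which holds for every VIF approximation by \eqref{basic}.

In both cases, if $\alpha<\alpha_*$, letting $\alpha'$ increase to $\alpha_*$ in Theorem~\ref{thm:lower} shows that $\Delta_*\ge n^{\alpha_*-o(1)}$. Choose inputs for which every VIF approximation has $\Delta\ge\Delta_*/2$. Since $m\log n=o(\Delta_*)$, Proposition~\ref{prop:kl} gives $g\ge n^{\alpha_*-o(1)}$. The function $e^{-x}-1+x$ increases on $[0,\infty)$ and is at least $x^2/3$ on $[0,1]$. The same proposition therefore gives $\Delta_y\ge n^{2\alpha_*-1-o(1)}$.
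\end{proof}

\begin{thebibliography}{99}

\bibitem[Banaszczyk(1993)]{bana}
W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Mathematische Annalen}, 296:625--635, 1993.

\bibitem[Burt et~al.(2020)]{burt}
D.~R. Burt, C.~E. Rasmussen, and M.~van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Combes and Thomas(1973)]{ct}
J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics}, 34:251--270, 1973.

\bibitem[Foucart and Rauhut(2013)]{fr}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Greengard and Strain(1991)]{gs}
L.~Greengard and J.~Strain. The fast Gauss transform. \emph{SIAM Journal on Scientific and Statistical Computing}, 12:79--94, 1991.

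\bibitem[Gu and Eisenstat(1996)]{gu}
M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM Journal on Scientific Computing}, 17:848--869, 1996.

\bibitem[Gyger et~al.(2025)]{gfs}
T.~Gyger, R.~Furrer, and F.~Sigrist. Vecchia-inducing-points full-scale approximations for Gaussian processes. arXiv:2507.05064, 2025.

\bibitem[Hlawka(1943)]{hlawka}
E.~Hlawka. Zur Geometrie der Zahlen. \emph{Mathematische Zeitschrift}, 49:285--312, 1943.

\bibitem[Kaminetz and Webber(2026)]{kw}
E.~Kaminetz and R.~J. Webber. Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709, 2026.

\bibitem[Katzfuss and Guinness(2021)]{kg}
M.~Katzfuss and J.~Guinness. A general framework for Vecchia approximations of Gaussian processes. \emph{Statistical Science}, 36:124--141, 2021.

\bibitem[L\'azaro-Gredilla and Figueiras-Vidal(2009)]{lf}
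M.~L\'azaro-Gredilla and A.~Figueiras-Vidal. Inter-domain Gaussian processes for sparse inference using inducing features. \emph{Advances in Neural Information Processing Systems}, 22, 2009.

\bibitem[Lokam(2001)]{lokam}
S.~V. Lokam. Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. \emph{Journal of Computer and System Sciences}, 63:449--473, 2001.

\bibitem[Qui\~nonero-Candela and Rasmussen(2005)]{qr}
J.~Qui\~nonero-Candela and C.~E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. \emph{Journal of Machine Learning Research}, 6:1939--1959, 2005.

\bibitem[Rudelson and Vershynin(2008)]{rv}
M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61:1025--1045, 2008.

\bibitem[Sang and Huang(2012)]{sang}
H.~Sang and J.~Z. Huang. A full scale approximation of covariance functions for large spatial data sets. \emph{Journal of the Royal Statistical Society, Series B}, 74:111--132, 2012.

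\bibitem[Sch\"afer et~al.(2021)]{sko}
F.~Sch\"afer, M.~Katzfuss, and H.~Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM Journal on Scientific Computing}, 43:A2019--A2046, 2021.

\bibitem[Sollich and Williams(2004)]{sw}
P.~Sollich and C.~K.~I. Williams. Using the equivalent kernel to understand Gaussian process regression. \emph{Advances in Neural Information Processing Systems}, 17, 2004.

\bibitem[Stein(2011)]{stein11}
M.~L. Stein. When does the screening effect hold? \emph{The Annals of Statistics}, 39:2795--2819, 2011.

\bibitem[Stein(2014)]{stein14}
M.~L. Stein. Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics}, 8:1--19, 2014.

\bibitem[Vecchia(1988)]{vecchia}
A.~V. Vecchia. Estimation and model identification for continuous spatial processes. \emph{Journal of the Royal Statistical Society, Series B}, 50:297--312, 1988.

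\bibitem[Zhao et~al.(2024)]{zhao}
S.~Zhao, T.~Xu, H.~Huang, E.~Chow, and Y.~Xi. An adaptive factorized Nystr\"om preconditioner for regularized kernel matrices. \emph{SIAM Journal on Scientific Computing}, 46, 2024.

\end{thebibliography}

\end{document}
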